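# Physics-informed learning from exact data

Claude

*Autonomous unpublished manuscript*

## Abstract

In physics-informed kernel learning (PIKL), the benefit of a PDE prior is measured by an effective dimension. For standard elliptic and hyperbolic equations, this measure indicates that the PDE removes one of the $d$ variables. We show that it does not determine the rate when the labels are exact. We consider a solution in $H^s$ of a linear PDE with constant coefficients, observed at $n$ random interior points whose density is bounded above and below. Suppose that the operator is not hypoelliptic and that its principal symbol is not a product of real linear forms, as for the wave equation in two or more space variables. Then the minimax squared error on a $C^2$ domain is $n^{-2s/d}$ up to logarithms, which is the rate obtained without the PDE. For elliptic operators on $C^2$ domains, the error has exact order $n^{-2s/(d-1)}$, but this gain requires extremely accurate labels. Under Gaussian noise of level $\sigma\leqslant n^{-s}$, the minimax risk has order $(n\log(1/\sigma))^{-2s/d}+n^{-2s/(d-1)}$, and PIKL with sufficiently many modes attains it. Finally, for the Laplace equation on a convex polygon with smallest angle $\theta$, exact data give the rate $n^{-2s\max(1/2,\theta/\pi)}$ up to logarithms. The same prior thus doubles the exponent on a disk and leaves it unchanged on a square.

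## 1. Introduction

**Physics-informed kernel learning.** The PIKL estimator of Doumèche et al. (2024b) fits a trigonometric polynomial to data while penalizing its Sobolev norm and its PDE residual. Its analysis concerns noisy labels. Several of the reported experiments, however, point to a regime in which noise is not the limiting factor. The error is seen to decay for a while like $n^{-2}$ (their Section 3.1), the method is run on exact boundary data (their Section 4), and numerical precision is found to matter (their Appendix D.1). We ask how much a PDE prior can help any estimator when the interior labels are exact or nearly exact.

**Hybrid modeling setting.** Let $d\geqslant2$ and let $\Omega\subseteq[-L,L]^d$ be a Lipschitz domain. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=f^\star(X)+\varepsilon .$$
The density of $X$ lies between $\kappa^{-1}$ and $\kappa$ on $\Omega$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The case $\sigma=0$ corresponds to exact data.

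The prior is $\mathscr D=P(\partial)$, where $P$ is a real polynomial of degree $r\geqslant1$ with principal part $P_r$. We fix an integer $s$ with $s>d/2$ and $s\geqslant r$, and we set
$$\mathcal S=\{f\in H^s(\Omega):\mathscr D f=0\},\qquad \mathcal F=\{f\in\mathcal S:\|f\|_{H^s(\Omega)}\leqslant1\}.$$
The physics is therefore perfect, but no boundary condition is known. Our object is the minimax risk
$$\mathcal M(n,\sigma)=\inf_{\hat f}\ \sup_{f^\star\in\mathcal F}\ \mathbb E\|\hat f-f^\star\|^2_{L^2(\Omega)} .$$
Estimators may be randomized, so $\mathcal M$ is nondecreasing in $\sigma$. Constants may depend on $\Omega,L,\mathscr D,s,\kappa$, but not on $n$ or $\sigma$. All results hold for $n$ larger than such a constant.

The benchmark is the interpolant of minimal $H^s$ norm, which ignores the PDE. Its $L^2$ error is at most $Ch^s$, where $h$ is the fill distance of the design (Narcowich et al., 2005; Arcangéli et al., 2007). A union bound gives $h\leqslant C(\log n/n)^{1/d}$ with probability at least $1-n^{-2s}$. Hence
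$$\mathcal M(n,0)\leqslant C(\log n/n)^{2s/d}.\tag{1}$$
Krieg et al. (2022) give the sharp theory of Sobolev recovery from uniform random points.

**Quantifying the impact of physics.** Doumèche et al. (2024a,b) control the risk through the effective dimension $\mathscr N(\lambda,\mu)$, where $\lambda$ and $\mu$ are the weights of the two penalties. The closest earlier work is Doumèche (2026). For classes of elliptic and hyperbolic operators and a suitable $\mu$, he proves that $\mathscr N\lesssim\lambda^{-(d-1)/(2s)}$ and identifies the minimax rate $(\sigma^2/n)^{2s/(2s+d-1)}$. The hyperbolic results hold up to logarithms, and the elliptic lower bound assumes a flat face. His upper bounds require $n\geqslant\sigma^{-4s/(d-1)}$, while his lower bounds vanish with $\sigma$. Related noisy problems are treated by Brogat-Motte et al. (2026) and Gogolashvili (2026).

For exact data, the natural guess is that $n$ points resolve about $n$ effective parameters. This would give the rate $n^{-2s/(d-1)}$ for all these equations.

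**Recovery from point values.** Binev et al. (2023) develop near-optimal algorithms for recovering elliptic solutions from given measurements when the boundary values are unknown. For the Helmholtz equation on a disk with uniform design, Chardon et al. (2013) show that the standard stability criterion for least squares requires a sample size at least quadratic in the dimension of the model. This does not decide whether another estimator can do better. For analytic functions sampled on a grid, fast convergence is known to force ill-conditioning (Platte et al., 2011). Our elliptic result is a statistical relative of that phenomenon.

**Contributions.** We show that the natural guess is correct for elliptic equations on smooth domains, and that it fails for wave equations and in the presence of corners. Table 1 summarizes the results for exact data. We also determine, up to constants, the accuracy that the elliptic gain requires. The lower bounds apply to every estimator, including PIKL and physics-informed neural networks.

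*Table 1. Minimax risk with exact data. Without physics, the exponent is $2s/d$.*

| Prior | Domain | $\mathcal M(n,0)$ | Result |
|---|---|---|---|
| Not hypoelliptic, $P_r$ not a product of real linear forms | $C^2$ | $n^{-2s/d}$, up to logarithms | Theorem 2.5 |
| Wave equation, $d\geqslant3$ | $C^2$ or cube | $n^{-2s/d}$, up to logarithms | Theorem 2.5 |
| Elliptic | $C^2$ | $n^{-2s/(d-1)}$, up to constants | Theorem 3.1 |
| Laplace, $d=2$ | Convex polygon, smallest angle $\theta$ | $n^{-2s\max(1/2,\theta/\pi)}$, up to logarithms | Theorem 4.1 |

## 2. When exact physics does not help

**Evanescent waves.** The obstruction comes from solutions that oscillate along the boundary and decay exponentially away from it.

**Definition 2.1 (Evanescent direction).** A unit vector $\nu$ is *evanescent* if, for some $\xi\in\mathbb R^d$, the polynomial $\tau\mapsto P_r(\xi+\tau\nu)$ is nonzero and has a non-real root. We say that condition (E) holds if there are an evanescent $\nu$ and an open ball $B\subseteq\Omega$ such that $\inf_B\langle x,\nu\rangle=\inf_\Omega\langle x,\nu\rangle$.

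**Proposition 2.2 (Existence of evanescent directions).** *If $P_r$ is not a product of real linear forms, then (E) holds on every $C^2$ domain.*

For the wave operator $\partial_t^2-\Delta_x$ with $d\geqslant3$, take $\nu$ and $\xi$ to be two distinct spatial coordinate vectors. The polynomial is then $-(1+\tau^2)$, so (E) also holds on the cube.

**Theorem 2.3 (Lower bound at polynomial accuracy).** *Assume (E). For every $A>0$, there is $c_A>0$ such that, for $n$ large enough depending on $A$,*
$$\mathcal M(n,n^{-A})\geqslant c_A\,(n\log n)^{-2s/d}.$$

The proof rests on a count. Per unit area of the boundary, there are about $R^{d-1}$ evanescent waves of frequency $R$. They exceed the noise only in a layer of depth about $\log(n)/R$, which contains about $n\log(n)/R$ observations. Unknowns outnumber observations when $R^d\gg n\log n$. In particular, under (E), the rate $(\sigma^2/n)^{2s/(2s+d-1)}$ cannot hold for $\sigma=n^{-A}$ with $A>(2s-1)/(2d)$.

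**Propagating waves act as noise.** With exact labels, one could hope to read an evanescent wave from its tiny values far from the boundary. Recall that $\mathscr D$ is *hypoelliptic* if all distributional solutions of $\mathscr Du=0$ are smooth. When this fails, a small random superposition of high-frequency solutions imitates noise at the design points.

**Proposition 2.4 (Exact data are no better than polynomially accurate data).** *Assume that $\mathscr D$ is not hypoelliptic. For every integer $q\geqslant1$, there are $A,C>0$ such that*
$$\mathcal M(n,n^{-A})\leqslant8\,\mathcal M(n,0)+Cn^{-q}.$$

Taking $q=2s$, and using Theorem 2.3 and (1), gives our main lower bound.

**Theorem 2.5 (No polynomial gain from exact physics).** *Assume that (E) holds and that $\mathscr D$ is not hypoelliptic. Then*
$$c\,(n\log n)^{-2s/d}\leqslant\mathcal M(n,0)\leqslant C(\log n/n)^{2s/d}.$$
*This applies to the wave equation with $d\geqslant3$, on the cube and on every $C^2$ domain.*

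For the wave equation, the prior improves the exponent at every fixed noise level (Doumèche, 2026, Theorem 4.3, for $s>\max(2,d-2)$). With exact data, no method improves on the exponent of plain Sobolev interpolation.

## 3. The PIKL estimator at high precision

We now assume that $\mathscr D$ is elliptic, that is, $P_r(\xi)\neq0$ for all real $\xi\neq0$. Solutions are then analytic, and very small values do carry information.

**The estimator.** Let $H_m$ be the space of real trigonometric polynomials on the torus $[-2L,2L]^d$ with frequency indices $\|k\|_\infty\leqslant m$. The PIKL estimator minimizes over $H_m$ the criterion
$$\mathscr L_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda\|f\|^2_{H^s_{\rm per}}+\mu\|\mathscr Df\|^2_{L^2(\Omega)}.$$

**Theorem 3.1 (Samples and digits).** *Assume that $\mathscr D$ is elliptic and that $\Omega$ is $C^2$. For $0\leqslant\sigma\leqslant n^{-s}$, set*
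$$b=\min\{\log(1/\sigma),\ n^{1/(d-1)}\}.$$
*Then*
$$c\,(nb)^{-2s/d}\leqslant\mathcal M(n,\sigma)\leqslant C\,(nb)^{-2s/d}.$$
*In particular, $\mathcal M(n,0)\asymp n^{-2s/(d-1)}$. The upper bound is attained by PIKL with $\lambda=e^{-2b}$, any $\mu\geqslant\lambda^{-d}$, and any $m\geqslant\mu/\lambda$.*

Until $b$ saturates, the risk depends on the product of the number of labels and the number of accurate digits in each. The full gain of one dimension occurs exactly when $\log(1/\sigma)\gtrsim n^{1/(d-1)}$. On a disk, each of the $n$ labels must therefore have of the order of $n$ accurate digits. The condition on $m$ is exponential in $b$, so the statement about PIKL concerns statistical optimality and not computational cost.

**A sampling inequality for solutions.** The upper bound follows from an inequality that trades resolution against stability. We write $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$.

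**Proposition 3.2 (Sampling inequality).** *Assume that $\mathscr D$ is elliptic and that $\Omega$ is $C^2$. Let $\log n\leqslant b\leqslant n^{1/(d-1)}$. With probability at least $1-n^{-2s}$, every $u\in\mathcal S$ satisfies*
$$\|u\|_{L^2(\Omega)}\leqslant C(nb)^{-s/d}\|u\|_{H^s(\Omega)}+e^{b/4}\|u\|_n .$$

Theorems 2.5 and 3.1 together settle the exponent for nondegenerate second-order equations in dimension at least three.

**Corollary 3.3 (Second-order priors).** *Let $d\geqslant3$, let $\Omega$ be $C^2$, and let $r=2$ with $P_2$ nondegenerate. If $P_2$ is definite, then $\mathcal M(n,0)\asymp n^{-2s/(d-1)}$. Otherwise, $\mathcal M(n,0)=n^{-2s/d+o(1)}$.*

## 4. The role of the domain

**Corners.** The smoothness assumption in Theorem 3.1 cannot be dropped. Near a convex corner, a harmonic function can decay faster than exponentially, and it can then hide from exact data.

**Theorem 4.1 (Laplace equation on a polygon).** *Let $\mathscr D=\Delta$, and let $\Omega\subset\mathbb R^2$ be a convex polygon with smallest interior angle $\theta$. Then*
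$$\mathcal M(n,0)\leqslant C\Big(\frac{\log n}{n}\Big)^{2s\max(1/2,\theta/\pi)}\quad\text{and}\quad
\mathcal M(n,0)\geqslant c\begin{cases}n^{-s}&\text{if }\theta<\pi/2,\\ (n\log n)^{-s}&\text{if }\theta=\pi/2,\\ n^{-2s\theta/\pi}&\text{if }\theta>\pi/2.\end{cases}$$

The square and the disk are the two planar domains for which Doumèche et al. (2024b) give closed-form PIKL matrices. For the Laplace prior, both satisfy the same bound on the effective dimension (Doumèche, 2026, Theorem 4.5). Yet the exact-data exponent is $s$ on the square and $2s$ on the disk. Every intermediate exponent occurs on some polygon.

**The convection, wave, and heat equations.** Our methods also give lower bounds for the other planar priors considered by Doumèche et al. (2024b), when the design is interior.

**Proposition 4.2 (Evolution equations on a square).** *Let $\Omega=(-\pi,\pi)^2$, with coordinates $(t,x)$.*

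*(i) If $\mathscr D=\partial_t+\beta\partial_x$ with $\beta\neq0$, or if $\mathscr D=\partial_t^2-4\partial_x^2$, then $\mathcal M(n,0)\geqslant cn^{-s}$.*

*(ii) If $\mathscr D=\partial_t-\partial_x^2$, then $\mathcal M(n,n^{-A})\geqslant c_A(n\log n)^{-4s/3}$ for every $A>0$ and all $n$ large enough depending on $A$.*

The transient decay $n^{-2}$ mentioned in the introduction was observed on a single target, for the heat prior on this square with $s=2$. By (ii), no method has a worst-case exponent above $8/3$ there, even with perfect modeling and polynomially small noise.

## 5. Conclusion and future directions

**Conclusion.** With accurate interior data, the value of a PDE prior depends on features that the known effective-dimension bounds do not distinguish. These are the presence of evanescent waves, the presence of propagating waves that mask them, and the corners of the domain.

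**Open questions.** We have not determined the power of the logarithm in Theorems 2.5 and 4.1. The exact-data rate also remains open for hypoelliptic operators that are not elliptic, including the heat operator. Finally, our lower bounds use the bounded density of the design. They do not apply to PDE solving from boundary samples, and they suggest placing accurate sensors on the boundary, as Chardon et al. (2013) recommend for least squares.

## Appendix A. Standard tools

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\geqslant\delta\}$.

**(F1) Extension** (Stein, 1970). There is a linear extension $u\mapsto\tilde u$, bounded from $H^j(\Omega)$ to $H^j(\mathbb R^d)$ for every $j\geqslant0$. After a cutoff, $\tilde u$ is supported in a fixed compact subset of $(-2L,2L)^d$.

**(F2) Gagliardo–Nirenberg inequality.** With $\vartheta=d/(2s)$, one has $\sup_\Omega|u|\leqslant C\|u\|^{1-\vartheta}\|u\|_{H^s}^{\vartheta}$. Since $2s\geqslant d+1$, we have $(d+1)(1-\vartheta)\geqslant1$.

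**(F3) One-dimensional extrapolation.** Taylor's formula, equivalence of norms on polynomials of degree less than $s$, and scaling give
$$\|w\|_{L^2(0,h)}\leqslant C\|w\|_{L^2(h,2h)}+Ch^s\|w^{(s)}\|_{L^2(0,2h)}.$$

**(F4) Remez inequality** (Brudnyi and Ganzburg, 1973). If $p$ is a polynomial of degree at most $k$, $B$ is a ball, and $E\subseteq B$ has positive measure, then $\sup_B|p|\leqslant(4d|B|/|E|)^k\sup_E|p|$.

**(F5) Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Chapters 12 and 13). Let $W$ be a space of polynomials of dimension at most $v$, with $v\geqslant1$. The sets $\{|p|>1\}$, $p\in W$, have VC dimension $O(v)$. Consequently, for $N\geqslant C_\epsilon v$ independent draws from a common law, all their empirical probabilities are within $\epsilon$ of the true ones, except with probability $8e^{-c_\epsilon N}$.

**(F6) Cauchy–Kovalevskaya theorem** (Hörmander, 1983a, Theorem 9.4.5). Let $\mathscr A=\partial_d^r+\sum_{|\alpha|\leqslant r,\ \alpha_d<r}a_\alpha\partial^\alpha$. Suppose that the $a_\alpha$ and $g$ are holomorphic and bounded on the unit polydisc, with $|a_\alpha|\leqslant M$. Then $\mathscr Av=g$, with zero Cauchy data on $\{z_d=0\}$, has a holomorphic solution on the polydisc of radius $c$. It is locally unique and satisfies $|v|\leqslant C\sup|g|$. The constants depend only on $M,d,r$.

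**(F7) Elliptic regularity.** Let $\mathscr D$ be elliptic. Its solutions are analytic, and for $\rho\leqslant1$ every solution on $B(x,\rho)$ satisfies
$$\sup_{B(x,\rho/2)}\big(|u|+\rho|\nabla u|\big)\leqslant C\rho^{-d/2}\|u\|_{L^2(B(x,\rho))}.$$
If $E$ is a real fundamental solution, then $Jg=(E*\tilde g)|_\Omega$ satisfies $\mathscr DJg=g$. The operator $J$ is bounded from $H^j(\Omega)$ to $H^{j+r}(\Omega)$ for every $j\geqslant0$.

**(F8) Hypoellipticity** (Hörmander, 1983b, Section 11.1). The operator $\mathscr D$ fails to be hypoelliptic if and only if $\{\zeta\in\mathbb C^d:P(i\zeta)=0,\ |\operatorname{Im}\zeta|\leqslant M\}$ is unbounded for some $M$.

## Appendix B. Proofs for Section 2

### B.1 Two Bayesian lemmas

A solution that vanishes on the design is not enough to bound $\mathcal M$, because $f^\star$ must be chosen before the design is drawn. We therefore use the standard reduction to a prior distribution.

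**Lemma B.1 (Gaussian priors).** *Let $g=\sum_j\gamma_jg_j$, where $g_j\in\mathcal S$, $\sum_j\|g_j\|^2_{H^s}\leqslant1$, and the $\gamma_j$ are independent standard Gaussian variables, independent of the design $\mathbb X$ and of the noise. Let $\mathbb Y$ be the labels generated by $g$ at noise level $\sigma$. Set*
$$Z=g-\mathbb E(g\mid\mathbb X,\mathbb Y),\qquad T=\mathbb E(\|Z\|^2\mid\mathbb X).$$
*If $\mathbb P(T\geqslant t)\geqslant1/2$, then $\mathcal M(n,\sigma)\geqslant ct$, with $c$ an absolute constant.*

**Proof.** Given $\mathbb X$, the variable $Z$ is centered Gaussian and independent of $\mathbb Y$. It satisfies $\mathbb E(\|Z\|^4\mid\mathbb X)\leqslant3T^2$, so the Paley–Zygmund inequality gives $\mathbb P(\|Z\|^2\geqslant T/2\mid\mathbb X)\geqslant1/12$. For every $a$, one of $\|a-Z\|$ and $\|a+Z\|$ is at least $\|Z\|$. By symmetry of $Z$, every estimator $\hat g$ therefore satisfies $\mathbb P(\|\hat g-g\|^2\geqslant t/2)\geqslant1/48$.

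Now take $f^\star=g/10$, observed at noise level $\sigma/10$. By Markov's inequality, $\mathbb P(f^\star\notin\mathcal F)\leqslant1/100$. Hence
$$\mathcal M(n,\sigma)\geqslant\mathcal M(n,\sigma/10)\geqslant\Big(\frac1{48}-\frac1{100}\Big)\frac t{200}.\qquad\blacksquare$$

When $\sigma=0$, the conditional covariance of $(\gamma_j)$ is the orthogonal projection onto the coefficient sequences that produce zero labels.

**Lemma B.2 (Hidden subspaces).** *Let $V\subset\mathcal S$ have finite dimension $D\geqslant1$, and let $U\subseteq\Omega$ satisfy $4\kappa n|U|\leqslant D$. Suppose that every $u\in V$ satisfies*
$$\|u\|_{H^s}\leqslant\Lambda\|u\|\qquad\text{and}\qquad|u|\leqslant\sigma n^{-1/2}\|u\|\ \text{ on }\Omega\setminus U.$$
*Then $\mathcal M(n,\sigma)\geqslant c\Lambda^{-2}$.*

**Proof.** Let $(u_j)$ be an $L^2$-orthonormal basis of $V$. Set $g=a\sum_j\gamma_ju_j$, with $a=(\Lambda\sqrt D)^{-1}\leqslant1$. By Markov's inequality, with probability at least $1/2$, at most $D/2$ design points fall in $U$. The elements of $V$ that vanish at these points then form a subspace $V'$ of dimension at least $D/2$. On $V'$, we have $\sum_iu(X_i)^2\leqslant\sigma^2\|u\|^2$.

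Let $\Phi=(u_j(X_i))_{i,j}$. If $\sigma>0$, the conditional covariance of $\gamma$ is $(I+a^2\sigma^{-2}\Phi^\top\Phi)^{-1}$. By Jensen's inequality, its quadratic form is at least $(1+a^2)^{-1}\geqslant1/2$ on unit vectors of $V'$. If $\sigma=0$, it equals $1$ on these vectors. In both cases $T\geqslant a^2D/4=\Lambda^{-2}/4$, and Lemma B.1 applies. ∎

### B.2 Proof of Proposition 2.2

On a $C^2$ domain, the ball required by (E) exists for every $\nu$: take an interior tangent ball at a minimizer of $\langle x,\nu\rangle$ over $\bar\Omega$. It remains to show that, if no direction is evanescent, then $P_r$ is a product of real linear forms.

Choose real coordinates $(\xi,\tau)\in\mathbb R^{d-1}\times\mathbb R$ with $P_r(0,1)\neq0$. Let $Q$ be an irreducible factor of $P_r$ over $\mathbb C$. Its discriminant in $\tau$ is a nonzero polynomial, so it is nonzero at some real $\xi_0$. Near $\xi_0$, the polynomial $Q$ has a holomorphic root $\tau(\xi)$. This root is real for real $\xi$, because the direction $(0,1)$ is not evanescent.

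Suppose that $\tau(\cdot)$ is not affine. After moving $\xi_0$, there is a real vector $e$ such that $h(t)=\tau(\xi_0+te)$ satisfies $h''(0)\neq0$. Let $\epsilon$ be a small real number with sign opposite to that of $h''(0)$. By Rouché's theorem, the equation $h(t)=h(0)+\epsilon+h'(0)t$ has two solutions near $0$, and the choice of sign makes both non-real. The restriction of $P_r$ to the real line
$$t\mapsto\big(\xi_0+te,\ h(0)+\epsilon+h'(0)t\big)$$
thus has a non-real root. It does not vanish at $t=0$ when $\epsilon\neq0$ is small. The direction of this line is therefore evanescent, a contradiction.

Hence $\tau(\cdot)$ is affine with real coefficients, and $\tau-\tau(\xi)$ divides $Q$. Since $Q$ is irreducible and homogeneous, it is a multiple of a real linear form. ∎

### B.3 Proof of Theorem 2.3

Solutions that decay away from a hyperplane are classical, and Doumèche (2026) uses them for his elliptic lower bound at fixed noise. Here we localize them near a point of tangency and count the observations that see them.

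**A localized wave.** Choose orthonormal coordinates $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $\nu=(0,1)$, $\Omega\subset\{y>0\}$, and $B=\{|z|^2+y^2<2\rho_0y\}$. Since $P_r$ is real, there is a real $\xi_0$ such that $P_r(\xi_0,\cdot)$ is nonzero and has a root in the upper half-plane. Surround this root by a circle $\Gamma\subset\{\operatorname{Im}\tau\geqslant c_0\}$, with $c_0>0$, that passes through no root.

The polynomials $Q_R(\xi,\tau)=(iR)^{-r}P(iR\xi,iR\tau)$ converge to $P_r$ as $R\to\infty$. Hence, for $R$ large and $\xi$ in a fixed neighborhood of $\xi_0$, $|Q_R(\xi,\cdot)|$ is bounded below on $\Gamma$, and $Q_R(\xi,\cdot)$ has at least one root inside $\Gamma$. Let $\chi$ be a smooth probability density with compact support in this neighborhood, and set
$$\psi_R(z,y)=\operatorname{Re}\int\chi(\xi)\,e^{i\langle\xi,z\rangle}\ \frac1{2\pi i}\oint_\Gamma e^{i\tau y}\,\frac{\partial_\tau Q_R(\xi,\tau)}{Q_R(\xi,\tau)}\,d\tau\,d\xi .$$
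The normalized contour integral is the sum of $e^{i\tau y}$ over the enclosed roots. Thus $x\mapsto\psi_R(Rx)$ solves the PDE, and $\psi_R(0)\geqslant1$. Integration by parts in $\xi$ gives, uniformly in $R$,
$$|\partial^\alpha\psi_R(z,y)|\leqslant C_{\alpha,N}(1+|z|)^{-N}e^{-c_0y},\qquad y\geqslant0.\tag{2}$$
In particular, $\psi_R\geqslant1/2$ on a fixed half-ball $\{|x|\leqslant c_1,\ y\geqslant0\}$.

**A space of waves.** For a constant $K\geqslant1$, let $V$ be spanned by
$$u_j(z,y)=R^{d/2}\psi_R(Rz-Kj,\ Ry),\qquad j\in\mathbb Z^{d-1},\quad|Kj|\leqslant R^{1/3}.$$
For $R$ large, the dilated ball $RB$ contains $\{|z|\leqslant2R^{1/3},\ c_1/2\leqslant y\leqslant c_1\}$. Hence $\|u_j\|^2\geqslant c_2$, with $c_2>0$ independent of $K$. By (2), for $|\alpha|\leqslant s$,
$$|\langle\partial^\alpha u_j,\partial^\alpha u_l\rangle_{L^2(\Omega)}|\leqslant CR^{2|\alpha|}(1+K|j-l|)^{-d}.$$
For $\alpha=0$, the off-diagonal entries of each row sum to at most $CK^{-d}$ in absolute value. Fix $K$ so that this is at most $c_2/2$. By Gershgorin's theorem, every $u=\sum_ja_ju_j$ satisfies $\|u\|\geqslant c|a|$ and $\|u\|_{H^s}\leqslant CR^s|a|$. Thus $D=\dim V\asymp R^{(d-1)/3}$, and we may take $\Lambda=CR^s$.

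**Counting the observations.** Let $R^d=K_2\,n\log n$ with $K_2\geqslant1$, and set
$$U=\Omega\cap\{|z|\leqslant2R^{-2/3},\ y\leqslant K_1\log(R)/R\}.$$
Outside $U$, inequality (2) gives
$$|u|\leqslant C_N\sqrt D\,R^{d/2}\big(R^{-N/3}+R^{-c_0K_1}\big)\|u\|.$$
Since $n\leqslant R^d$, we can choose $N$ and $K_1$, depending on $A$ but not on $K_2$, so that this is at most $n^{-A-1/2}\|u\|$ for large $n$. Moreover,
$$\frac{n|U|}{D}\leqslant CK_1\frac{n\log R}{R^d}\leqslant\frac{CK_1}{K_2}$$
for large $n$. For $K_2$ large enough, Lemma B.2 gives $\mathcal M(n,n^{-A})\geqslant cR^{-2s}$. ∎

### B.4 Proof of Proposition 2.4

**A random solution.** Consider the unbounded set in (F8). Its image under $\zeta\mapsto|\operatorname{Re}\zeta|$ is unbounded, and it is semialgebraic by the Tarski–Seidenberg theorem. It therefore contains a half-line $[t_0,\infty)$. Choose $\zeta_j$ with $P(i\zeta_j)=0$, $|\operatorname{Im}\zeta_j|\leqslant M$, and $|\operatorname{Re}\zeta_j|=t_0+j$. Put $e_j(x)=e^{i\zeta_j\cdot x}$ and $N=n^{q+2}$, and define
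$$G=N^{-1/2}\sum_{j=1}^N\big(\gamma_j\operatorname{Re}e_j+\gamma_j'\operatorname{Im}e_j\big),$$
with independent standard Gaussian coefficients. Then $G\in\mathcal S$ and $\mathbb E\|G\|_{H^s}^2\leqslant CN^{2s}$. The covariance function of $G$ is
$$\Xi(x,y)=N^{-1}\operatorname{Re}\sum_{j=1}^Ne_j(x)\overline{e_j(y)}.$$
Since the imaginary parts are bounded, $\Xi(x,x)\geqslant2c_0$ on $\Omega$ for some $c_0>0$.

Let $\chi\geqslant\mathbf 1_\Omega$ be smooth and compactly supported. We have $|\operatorname{Re}\zeta_j-\operatorname{Re}\zeta_l|\geqslant|j-l|$, so integration by parts gives $|\int\chi e_j\bar e_l|\leqslant C(1+|j-l|)^{-1}$. Therefore
$$\iint_{\Omega^2}\Xi^2\leqslant N^{-2}\sum_{j,l}\Big|\int\chi e_j\bar e_l\Big|^2\leqslant\frac CN .$$
The off-diagonal part of the matrix $\mathbb K=(\Xi(X_i,X_l))_{i,l}$ thus has expected squared Frobenius norm at most $Cn^2/N$. By Markov's inequality, the event $\mathcal E=\{\mathbb K\succeq c_0I\}$ has probability at least $1-Cn^{-q}$.

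**Simulating exact data.** Set $\epsilon=N^{-s}n^{-q/2}$, so that $\mathbb E\|\epsilon G\|_{H^s}^2\leqslant Cn^{-q}$. Choose $A$ such that $\sigma=n^{-A}$ satisfies $\sigma^2\leqslant c_0\epsilon^2$ for all $n\geqslant2$. Let $\hat h$ be any estimator for exact data, with worst-case risk $\varrho$. Projecting onto the unit ball of $L^2(\Omega)$, we may assume that $\|\hat h\|\leqslant1$.

We now construct an estimator $\hat f$ for data with noise level $\sigma$. Outside $\mathcal E$, set $\hat f=0$. On $\mathcal E$, add to the labels a fresh centered Gaussian vector with covariance $\epsilon^2\mathbb K-\sigma^2I$, and divide the result by two. Given the design, the new labels have the same law as the exact values of
$$h=(f^\star+\epsilon G)/2,$$
with $G$ independent of the design. Apply $\hat h$ to these labels and set $\hat f=2\hat h$.

In this representation, $\|\hat f-f^\star\|^2\leqslant8\|\hat h-h\|^2+2\|\epsilon G\|^2$ on $\mathcal E$, and the loss never exceeds $9$. Moreover, $h\in\mathcal F$ unless $\|\epsilon G\|_{H^s}>1$, which has probability at most $Cn^{-q}$. Conditioning on $G$, we obtain $\mathbb E\|\hat f-f^\star\|^2\leqslant8\varrho+Cn^{-q}$. Taking the infimum over $\hat h$ concludes the proof. ∎

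## Appendix C. Proofs for Section 3

In Sections C.1 to C.5, the operator $\mathscr D$ is elliptic.

### C.1 Recovery in the interior

Let $T_{x,k}u$ be the Taylor polynomial of $u$ at $x$ of degree less than $k$. Local polynomial approximation on Whitney-type covers also underlies the effective-dimension bounds of Doumèche (2026).

**Lemma C.1 (Taylor polynomials of solutions).** *For fixed $x\in\Omega$ and $k\geqslant1$, the polynomials $T_{x,k}u$, $u\in\mathcal S$, form a space of dimension at most $rk^{d-1}$. Moreover, there is a constant $t\in(0,1/4]$ such that, whenever $\delta\leqslant1$ and $x\in\Omega_\delta$,*
$$\sup_{B(x,t\delta)}|u-T_{x,k}u|\leqslant(16de)^{-k}\,\delta^{-d/2}\|u\|_{L^2(B(x,\delta))}.\tag{3}$$

**Proof.** The coefficient of $\partial_d^r$ in $\mathscr D$ is nonzero. The equation therefore expresses each $\partial^\alpha u$ with $\alpha_d\geqslant r$ through derivatives of order at most $|\alpha|$ with a smaller last index. By induction, $T_{x,k}u$ is determined by the values $\partial^\alpha u(x)$ with $|\alpha|<k$ and $\alpha_d<r$. This gives the dimension bound.

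Derivatives of solutions are solutions. Apply (F7) once with radius $\delta$, and then $k$ times with radius $\delta/(4k)$. For $|\alpha|=k$, this yields
$$\sup_{B(x,\delta/4)}|\partial^\alpha u|\leqslant(Ck/\delta)^k\,\delta^{-d/2}\|u\|_{L^2(B(x,\delta))}.$$
Since $k!\geqslant(k/e)^k$, Taylor's formula gives (3) with $(Ct)^k$ in place of $(16de)^{-k}$. It remains to choose $t$ small. ∎

**Lemma C.2 (Interior sampling).** *There is $C_1$ with the following property. If $k\geqslant1$, $\delta\leqslant1$, and $n\delta^d\geqslant C_1(k^{d-1}+\log n)$, then, with probability at least $1-n^{-2s}$, every $u\in\mathcal S$ satisfies*
$$\|u\|_{L^2(\Omega_\delta)}\leqslant C_1e^{-k}\|u\|+e^{C_1k}\|u\|_n .$$
*The domain need not be $C^2$.*

**Proof.** Let $(x_j)$ be a maximal $t\delta$-separated subset of $\Omega_\delta$. The balls $B_j=B(x_j,t\delta)$ cover $\Omega_\delta$, and there are at most $Cn$ of them. The balls $B_j^*=B(x_j,\delta)$ lie in $\Omega$ and have bounded overlap.

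Let $p$ be a nonzero element of the Taylor space at $x_j$. By (F4), the inequality
$$|p(x)|>(16d)^{-k}\sup_{B_j}|p|\tag{4}$$
holds on at least half of $B_j$. Given $X\in B_j$, it therefore holds at $X$ with probability at least $1/(2\kappa^2)$.

By Chernoff's bound, $B_j$ contains at least $cn\delta^d$ design points, except with probability $e^{-cn\delta^d}$. Condition on their number and apply (F5) with $v=rk^{d-1}$ and $\epsilon=1/(4\kappa^2)$. If $C_1$ is large, a union bound over $j$ gives an event of probability at least $1-n^{-2s}$ on which, for all $j$ and $p$, inequality (4) holds at $c'n\delta^d$ or more design points of $B_j$.

On this event, take $p=T_{x_j,k}u$. By (3) and (4), at least $c'n\delta^d$ points $X_i\in B_j$ satisfy
$$\sup_{B_j}|u|\leqslant(16d)^k|u(X_i)|+2e^{-k}\delta^{-d/2}\|u\|_{L^2(B_j^*)}.$$
If $p=0$, this follows from (3) alone. Squaring and averaging over these points gives
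$$\|u\|^2_{L^2(B_j)}\leqslant\frac{C(16d)^{2k}}n\sum_{X_i\in B_j}u(X_i)^2+Ce^{-2k}\|u\|^2_{L^2(B_j^*)}.$$
Summing over $j$ proves the lemma. ∎

### C.2 From the interior to the boundary

The next lemma is a logarithmic stability estimate in the tradition of John (1960), and its proof uses Holmgren's duality argument. What we need from it is that the exponent is linear in the depth $\delta$.

**Lemma C.3 (Continuation to the boundary).** *Let $\Omega$ be $C^2$. There are $C_2>0$ and $\delta_0\in(0,1]$ such that, for $1/R\leqslant\delta\leqslant\delta_0$ and $u\in\mathcal S$,*
$$\|u\|\leqslant C_2R^{-s}\|u\|_{H^s}+e^{C_2R\delta}\|u\|_{L^2(\Omega_\delta)} .$$

**Proof.** Fix $\rho_0>0$ such that $\Omega$ has an interior tangent ball of radius $\rho_0$ at every boundary point. Write $\mathscr D^t=P(-\partial)$.

*Step 1: an adjoint problem.* Let $B\subseteq\Omega$ be a ball of radius $\rho_0$, and let $g$ be entire. We claim that, for small $\delta$, there is an analytic function $v$ on $\{\operatorname{dist}(\cdot,\partial B)<3\delta\}$ that satisfies $\mathscr D^tv=g$, has zero Cauchy data on $\partial B$, and obeys
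$$|\partial^\alpha v(y)|\leqslant C\delta^{r-|\alpha|}\sup\{|g(w)|:w\in\mathbb C^d,\ |w-y|\leqslant C\delta\},\qquad|\alpha|\leqslant r.\tag{5}$$

To see this, rescale by a length $\ell$ around a point of $\partial B$. In rotated coordinates, the sphere becomes the graph of a function that is holomorphic and $O(\ell)$ on a fixed polydisc. After flattening this graph, the coefficients of $\ell^r\mathscr D^t$ are within $O(\ell)$ of those of the rotated operator $P_r(-\partial)$. By ellipticity, the coefficient of the $r$-th normal derivative is bounded away from zero. Thus (F6) applies, with constants independent of the point and of small $\ell$.

Take $\ell$ to be a large constant multiple of $\delta$. Then (F6) and Cauchy's estimates give (5) near the chosen point. The local solutions agree by uniqueness and analytic continuation, which proves the claim.

*Step 2: duality.* Let $\chi$ be smooth on $\bar B$, equal to $1$ within distance $\delta$ of $\partial B$ and to $0$ beyond distance $2\delta$, with $|\partial^\alpha\chi|\leqslant C\delta^{-|\alpha|}$. Since $\chi v\in H_0^r(B)$ and $\mathscr Du=0$,
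$$\int_Bug=\int_Bu\,\big(g-\mathscr D^t(\chi v)\big).$$
The last factor vanishes within distance $\delta$ of $\partial B$, so it is supported in $\Omega_\delta$. At a point $y$, it is bounded by a constant times the supremum in (5).

Let $\varphi$ be a function whose Fourier transform is smooth, real, even, supported in the unit ball, and equal to $1$ near the origin. By the Paley–Wiener theorem, $|\varphi(w)|\leqslant C(1+|w|)^{-d-1}e^{|\operatorname{Im}w|}$. Put
$$\varphi_R=R^d\varphi(R\,\cdot),\qquad\omega_\delta=\delta^{-d}(1+|\cdot|/\delta)^{-d-1}.$$
Take $g=\varphi_R(x-\cdot)$ with $x$ real. Since $R\delta\geqslant1$, the supremum in (5) is at most $e^{CR\delta}\omega_\delta(x-y)$. Hence, uniformly in $B$ and $x$,
$$\Big|\int_Bu(y)\varphi_R(x-y)\,dy\Big|\leqslant e^{CR\delta}\,\big(\omega_\delta*|u\mathbf 1_{\Omega_\delta}|\big)(x).\tag{6}$$

*Step 3: absorption.* Let $h=K/R$, where $K$ is a large constant, and assume that $h$ is small. For each $x\in\Omega_h$, there is a ball $B_x\subseteq\Omega$ of radius $\rho_0$ containing $B(x,h)$. Write
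$$u(x)=(\tilde u-\varphi_R*\tilde u)(x)+\int_{B_x}u(y)\varphi_R(x-y)\,dy+\int_{\mathbb R^d\setminus B_x}\tilde u(y)\varphi_R(x-y)\,dy .$$
The first term has $L^2$ norm at most $CR^{-s}\|u\|_{H^s}$. The second is bounded by (6). The third is bounded by the convolution of $|\tilde u|$ with $|\varphi_R|\mathbf 1_{|\cdot|\geqslant h}$, a function of $L^1$ norm at most $C/K$. By Young's inequality,
$$\|u\|_{L^2(\Omega_h)}\leqslant CR^{-s}\|u\|_{H^s}+e^{CR\delta}\|u\|_{L^2(\Omega_\delta)}+CK^{-1}\|u\| .$$
Applying (F3) on the normal segments and integrating over $\partial\Omega$ gives
$$\|u\|\leqslant C\|u\|_{L^2(\Omega_h)}+Ch^s\|u\|_{H^s}.$$
The constants in these two inequalities do not depend on $K$. We fix $K$ large enough to absorb the term $K^{-1}\|u\|$, and then $\delta_0$ small enough that $h\leqslant K\delta_0$ is admissible. ∎

### C.3 Proof of Proposition 3.2

For a small constant $\eta>0$, set
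$$k=\lceil\eta b\rceil,\qquad\delta=\Big(\frac{C_1(k^{d-1}+\log n)}n\Big)^{1/d},\qquad R=\frac k{2C_2\delta}.$$
Since $b\leqslant n^{1/(d-1)}$, we have $\delta\leqslant\delta_0$ when $\eta$ is small and $n$ is large. Since $k\geqslant\eta\log n$, we also have $R\delta\geqslant1$ and $C_1e^{-k/2}\leqslant1/2$ for large $n$. With probability at least $1-n^{-2s}$, Lemmas C.2 and C.3 give
$$\|u\|\leqslant C_2R^{-s}\|u\|_{H^s}+\tfrac12\|u\|+e^{(C_1+1/2)k}\|u\|_n .$$
For $\eta$ small and $n$ large, $2e^{(C_1+1/2)k}\leqslant e^{b/4}$. Finally, $\log n\leqslant k^{d-1}/\eta$, and therefore $R^d\geqslant cnb$. ∎

### C.4 Proof of the upper bound in Theorem 3.1

For large $n$, we have $b\geqslant s\log n$. We also have $\sigma^2\leqslant\lambda$.

**A comparison function.** We first construct $g\in H_m$ such that
$$\|g\|_{H^s_{\rm per}}\leqslant C,\qquad\|g-f^\star\|+\|\mathscr Dg\|\leqslant Cm^{-1/2}.\tag{7}$$
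Take a finite smooth partition of unity $(\chi_j)$ near $\bar\Omega$, supported in $(-2L,2L)^d$. If it is fine enough, there are mollifiers $\rho_{j,\epsilon}$ at scale $\epsilon$, supported in suitable cones, such that $x-\operatorname{supp}\rho_{j,\epsilon}\subset\Omega$ for all $x\in\Omega\cap\operatorname{supp}\chi_j$ and all small $\epsilon$. Let $\tilde f$ be the extension of $f^\star$, and set
$$f_\epsilon=\sum_j\chi_j\,(\rho_{j,\epsilon}*\tilde f).$$
Then $\|f_\epsilon\|_{H^s(\mathbb R^d)}\leqslant C$, $\|f_\epsilon\|_{H^{s+1}(\mathbb R^d)}\leqslant C/\epsilon$, and $\|f_\epsilon-f^\star\|\leqslant C\epsilon$. On $\Omega$, we have $\chi_j\mathscr D(\rho_{j,\epsilon}*\tilde f)=0$ and $\sum_j[\mathscr D,\chi_j]=0$. Thus
$$\mathscr Df_\epsilon=\sum_j[\mathscr D,\chi_j]\,(\rho_{j,\epsilon}*\tilde f-\tilde f).$$
The commutators have order at most $s-1$, so $\|\mathscr Df_\epsilon\|\leqslant C\epsilon$. Let $g$ be the Fourier projection of $f_\epsilon$ onto $H_m$. Then $\|g-f_\epsilon\|_{H^s}\leqslant C/(m\epsilon)$, and the choice $\epsilon=m^{-1/2}$ proves (7).

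Since $m\geqslant\lambda^{-(d+1)}$, (F2) gives $\sup_\Omega|g-f^\star|^2\leqslant C\lambda$. Since also $\mu/m\leqslant\lambda$, we obtain $\mathbb E(\mathscr L_n(g)\mid\mathbb X)\leqslant C\lambda$.

**The error.** Let $\hat f$ be the PIKL estimator. Set $u=\hat f-g$ and
$$N^2=\|u\|_n^2+\lambda\|u\|^2_{H^s_{\rm per}}+\mu\|\mathscr Du\|^2 .$$
By the triangle inequality, $N\leqslant\mathscr L_n(\hat f)^{1/2}+\mathscr L_n(g)^{1/2}\leqslant2\mathscr L_n(g)^{1/2}$. Hence $\mathbb E(N^2\mid\mathbb X)\leqslant C\lambda$.

Put $w=J\mathscr Du$, so that $u-w\in\mathcal S$. By (F7), $\|w\|\leqslant C\mu^{-1/2}N$ and $\|w\|_{H^s}\leqslant C\lambda^{-1/2}N$. Since $\mu\geqslant\lambda^{-d}$ and $d(1-\vartheta)\geqslant\vartheta$, (F2) gives $\sup_\Omega|w|\leqslant CN$. On the event of Proposition 3.2, applied to $u-w$, we conclude that
$$\|u\|\leqslant C\big((nb)^{-s/d}\lambda^{-1/2}+e^{b/4}\big)N .$$
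Outside this event, we use $\|u\|\leqslant C\lambda^{-1/2}N$. The event depends only on $\mathbb X$, so
$$\mathbb E\|\hat f-f^\star\|^2\leqslant C\big((nb)^{-2s/d}+e^{-3b/2}+n^{-2s}\big).$$
We have $e^{-3b/2}\leqslant n^{-s}e^{-b/2}$ and $nb\leqslant n^d$. The last two terms are therefore at most $C(nb)^{-2s/d}$. ∎

### C.5 Proof of the lower bound in Theorem 3.1

**Many solutions of frequency $R$.** The function $\xi_1^{r+2}/P_r(\xi)$ is real, even, homogeneous of degree $2$, and smooth away from the origin. Its inverse Fourier transform $\psi$ is real, homogeneous of degree $-d-2$, and smooth away from the origin (Hörmander, 1983a, Section 7.1). On $\mathbb R^d\setminus\{0\}$, it solves $P_r(\partial)\psi=0$. By ellipticity, $P_r$ does not divide $\xi_1^{r+2}$, so $\psi$ is not supported at the origin. Being analytic away from the origin, $\psi$ vanishes on no open set.

Choose points $x_j\in\partial\Omega$ that are $K/R$-separated, in number of order $(R/K)^{d-1}$. With $\nu_j$ the outer normal at $x_j$, set
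$$u_j(x)=R^{d/2}\psi\big(R(x-x_j)-\nu_j\big).$$
For large $R$, the singularity of $u_j$ is at distance $1/R$ from $\Omega$, and $B(x_j-\nu_j/R,1/R)\subseteq\Omega$. Hence $\|u_j\|\geqslant\min_{|\nu|=1}\|\psi\|_{L^2(B(-2\nu,1))}>0$. By homogeneity, for $|\alpha|\leqslant s$,
$$|\langle\partial^\alpha u_j,\partial^\alpha u_l\rangle_{L^2(\Omega)}|\leqslant CR^{2|\alpha|}(1+R|x_j-x_l|)^{-d-2}.$$
As in Section B.3, for $K$ a large constant, the $u_j$ span a space $V_0$ of dimension at least $cR^{d-1}$ on which $\|u\|_{H^s}\leqslant CR^s\|u\|$.

We now correct for the lower-order terms. The operator $S=(P-P_r)(\partial)J$ is bounded from $H^j(\Omega)$ to $H^{j+1}(\Omega)$, so it is compact on $L^2(\Omega)$. Thus $\|Su\|\leqslant\|u\|/2$ on a subspace $W$ of finite codimension that does not depend on $R$. For $u\in V_0$, we have $\mathscr DSu=(P-P_r)(\partial)u=\mathscr Du$. Consequently, $V_1=(I-S)(V_0\cap W)$ lies in $\mathcal S$ and, for large $R$,
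$$\dim V_1\geqslant c_1R^{d-1},\qquad\|u\|_{H^s}\leqslant CR^s\|u\|\quad\text{on }V_1 .$$

**The case $b=n^{1/(d-1)}$.** Apply Lemma B.2 with $V=V_1$, $U=\Omega$, and $c_1R^{d-1}=4\kappa|\Omega|n$. This gives $\mathcal M(n,\sigma)\geqslant cn^{-2s/(d-1)}$ for every $\sigma\geqslant0$.

**The case $\sigma=e^{-b}$.** Let $k=\lceil3b\rceil$, $\delta=K_1k/R$, and $R^d=K_2nk$, with $K_1,K_2\geqslant1$. Cover $\Omega_\delta$ by balls with centers $x\in\Omega_\delta$ and radii $t\min(1,\operatorname{dist}(x,\partial\Omega))$. The layer at depth between $2^l\delta$ and $2^{l+1}\delta$ requires at most $C(2^l\delta)^{1-d}$ balls, so $C\delta^{1-d}$ balls suffice in total.

Let $V$ consist of the $u\in V_1$ such that $T_{x,k}u=0$ at every center. By Lemma C.1, this imposes at most $C(k/\delta)^{d-1}=C(R/K_1)^{d-1}$ linear conditions. For $K_1$ large, $\dim V\geqslant c_1R^{d-1}/2$.

We have $\delta\geqslant1/R$, $R^{d/2}\leqslant Cn$, and $b\geqslant\log n$. By (3), every $u\in V$ therefore satisfies
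$$|u|\leqslant e^{-k}R^{d/2}\|u\|\leqslant\sigma n^{-1/2}\|u\|\qquad\text{on }\Omega_\delta$$
for large $n$. The set $U=\Omega\setminus\Omega_\delta$ has volume at most $C\delta$, so $n|U|/\dim V\leqslant CK_1/K_2$. For $K_2$ large, Lemma B.2 gives $\mathcal M(n,\sigma)\geqslant cR^{-2s}\geqslant c(nb)^{-2s/d}$. ∎

### C.6 Proof of Corollary 3.3

The definite case is Theorem 3.1. Suppose that $P_2$ is indefinite. It has rank at least three, so it is not a product of linear forms, and (E) holds by Proposition 2.2. There are real vectors $\xi\neq0$ and $\nu$ with $P_2(\xi)=0$ and $\partial_\nu P_2(\xi)\neq0$. As $R\to\infty$, the polynomial $\tau\mapsto R^{-1}P(iR\xi+i\tau\nu)$ converges to a nonconstant affine function. By Hurwitz's theorem, it has a root that remains bounded. By (F8), $\mathscr D$ is not hypoelliptic, and Theorem 2.5 applies. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 4.1

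We identify $\mathbb R^2$ with $\mathbb C$ and put $p=\pi/\theta>1$.

**Lower bound.** The proof combines a Gaussian power series (Peres and Virág, 2005) with Blaschke products, whose role in the optimal recovery of analytic functions is classical (Fisher and Micchelli, 1980).

Place a vertex of angle $\theta$ at the origin, so that $\Omega\subset\Sigma=\{|\arg\zeta|<\theta/2\}$. The map
$$\phi(\zeta)=\frac{\zeta^p-2^p}{\zeta^p+2^p}$$
sends $\Sigma$ conformally onto the unit disk, with $\phi(2)=0$. We have
$$1-|\phi(\zeta)|^2=\frac{2^{p+2}\operatorname{Re}\zeta^p}{|\zeta^p+2^p|^2}.$$
On $\frac12+\Sigma$, the distance to $\partial\Sigma$ is bounded below, so $\operatorname{Re}\zeta^p\geqslant c|\zeta|^{p-1}$. On this set, therefore,
$$c|\zeta|^{-p-1}\leqslant1-|\phi(\zeta)|^2\leqslant C|\zeta|^{-p}.\tag{8}$$

Fix an integer $N$ with $2N\geqslant p+4$. With independent standard Gaussian coefficients, define
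$$F(\zeta)=\zeta^{-N}\sum_{k\geqslant0}(\gamma_k+i\gamma'_k)\,\phi(\zeta)^k,\qquad g(z)=aR^{1-s}\operatorname{Re}F(1+Rz).$$
By (8), $\mathbb E|F(\zeta)|^2\leqslant C|\zeta|^{-3}$ on $\frac12+\Sigma$. Cauchy's formula on circles of fixed radius gives the same bound on $1+\Sigma$ for the derivatives up to order $s$. After a change of variables, $\mathbb E\|g\|^2_{H^s(\Omega)}\leqslant Ca^2$ for all $R\geqslant1$. We fix $a>0$ so that this is at most $1$.

Let $\mathcal B$ be the finite Blaschke product with zeros $\phi(1+RX_i)$, $1\leqslant i\leqslant n$. Since $|\mathcal B|=1$ on the unit circle, the Taylor coefficients of $\mathcal B$ and of $i\mathcal B$ define two orthonormal real sequences $(\gamma_k,\gamma_k')_k$. Both produce zero labels. The quantity $T$ of Lemma B.1 therefore satisfies
$$T\geqslant a^2R^{-2s}\int_{1+R\Omega}|\zeta|^{-2N}\,|\mathcal B(\phi(\zeta))|^2\,d^2\zeta\geqslant cR^{-2s}|\mathcal B(0)|^2 .$$
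For the last step, note that $1+R\Omega$ contains a fixed disk centered at $2$ when $R$ is large, and that $|\mathcal B\circ\phi|^2$ is subharmonic.

The function $\log(1/|\phi|)$ is locally integrable, and it is $O(|\zeta|^{-p})$ at infinity by (8). Thus
$$\mathbb E\log\frac1{|\mathcal B(0)|}=n\,\mathbb E\log\frac1{|\phi(1+RX)|}\leqslant\frac{Cn}{R^2}\Big(1+\int_1^{CR}\rho^{1-p}\,d\rho\Big).$$
Take $R=n^{1/2}$ if $p>2$, $R=(n\log n)^{1/2}$ if $p=2$, and $R=n^{1/p}$ if $p<2$. In each case the right-hand side is bounded. By Markov's inequality, $|\mathcal B(0)|\geqslant c$ with probability at least $1/2$. Lemma B.1 then gives $\mathcal M(n,0)\geqslant cR^{-2s}$.

**Upper bound.** In view of (1), it suffices to prove that $\mathcal M(n,0)\leqslant C(\log n/n)^{2s/p}$. We use the interpolant of minimal norm in $\mathcal S$. Its error $u$ is harmonic, vanishes on the design, and satisfies $\|u\|_{H^s}\leqslant1$.

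Now place the origin inside $\Omega$. Apply Lemma C.2 with a fixed small $\delta$ and $k=\lfloor cn\rfloor$, followed by (F7). With probability at least $1-n^{-2s}$, we obtain $|u|+|\nabla u|\leqslant Ce^{-cn}$ on a fixed closed disk $B_0$ centered at the origin.

Let $\omega$ be the harmonic function on $\Omega\setminus B_0$ equal to $1$ on $\partial B_0$ and to $0$ on $\partial\Omega$. We claim that
$$\omega(z)\geqslant c\operatorname{dist}(z,\partial\Omega)^p .$$
Away from the vertices, this follows from Hopf's lemma. Near a vertex $z_0$ of angle $\pi/p'$, where $1<p'\leqslant p$, straighten the corner with the power map of exponent $p'$. Hopf's lemma then gives $\omega(z)\geqslant c|z-z_0|^{p'-1}\operatorname{dist}(z,\partial\Omega)$, which proves the claim.

For small $h>0$, the function $z\mapsto(\partial_1u-i\partial_2u)((1-h)z)$ is holomorphic near $\bar\Omega$. It is bounded by $C/h$ on $\Omega$, because $u$ is bounded, and by $Ce^{-cn}$ on $B_0$. By the maximum principle applied to its log-modulus, it is bounded by $Ch^{-1}e^{-cn\omega(z)}$ on $\Omega\setminus B_0$. Points of $(1-h)\Omega$ are at distance at least $ch$ from $\partial\Omega$, so
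$$|\nabla u|\leqslant Ch^{-1}e^{-cnh^p}\qquad\text{on }(1-h)^2\Omega .$$
Take $h=(K\log n/n)^{1/p}$ with $K$ large. Integrating from the origin gives $|u|\leqslant Cn^{-s}$ on $(1-h)^2\Omega$. Applying (F3) along the rays from the origin then gives $\|u\|\leqslant C(n^{-s}+h^s)$. The exceptional event contributes at most $n^{-2s}$ to the risk. ∎

### D.2 Proof of Proposition 4.2

(i) Let $\ell=x-\beta t+\ell_0$, with $\beta=2$ for the wave equation, and choose $\ell_0$ so that $\inf_\Omega\ell=0$. This infimum is reached at a single corner. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Then $u=\chi(R\ell)$ is a solution, with $\|u\|\geqslant c/R$ and $\|u\|_{H^s}\leqslant CR^{s-1}$. It vanishes outside a triangle of area $CR^{-2}$. Lemma B.2, with $D=1$, $\sigma=0$, and $R$ a large multiple of $\sqrt n$, gives the claim.

(ii) Let $V$ be spanned by the solutions $e^{-j^2(t+\pi)}\cos(jx)$, $D\leqslant j<2D$. They are orthogonal in both $L^2(\Omega)$ and $H^s(\Omega)$, and their $L^2$ norms are of order $1/D$. We may therefore take $\Lambda=CD^{2s}$. Outside
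$$U=\Omega\cap\{t+\pi\leqslant(A+2)\log(n)/D^2\},$$
every $u\in V$ satisfies $|u|\leqslant CD^{3/2}n^{-A-2}\|u\|$. Choose $D=\lceil(8\pi\kappa(A+2)\,n\log n)^{1/3}\rceil$. For large $n$, the assumptions of Lemma B.2 hold with $\sigma=n^{-A}$, and we obtain $\mathcal M(n,n^{-A})\geqslant cD^{-4s}$. ∎
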